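# THE SHARP CONVERGENCE THRESHOLD OF NEWTON-LIKE METHODS FOR QUASILINEAR ELLIPTIC EQUATIONS UNDER HÖLDER CONTINUITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a Banach space, a Newton-like method with Hölder continuous data converges locally whenever the relative error $\mu$ of the approximate derivative is less than one. We show that quasilinear elliptic systems in divergence form obey a different law. Suppose that the nonlinearity has a Hölder continuous derivative, that the approximate derivative is coercive at the solution, and that its coefficients are $\lambda$-Hölder in $(u,\nabla u)$. Measure $\mu$ in the energy norm. If $\mu<\lambda^{(1-\lambda)/\lambda}$, the method converges in $C^1$ from a $C^{1,\alpha}$ neighborhood of a $C^{1,\alpha}$ solution. In dimension at least two this constant is best possible, already for the damped Newton method and a scalar equation. We also prove a semilocal theorem, order $1+\lambda$ for Newton's method, and mesh independence for linear finite elements on quasi-uniform periodic meshes.

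**Keywords:** Newton-like method, majorizing sequence, Hölder continuity, quasilinear elliptic system, loss of regularity, damping, mesh independence.

## 1. Introduction

We study the approximation of a solution $u^*$ of an equation

$$F(u)=0 \tag{1}$$

by a Newton-like method

$$u_{n+1}=u_n-A(u_n)^{-1}F(u_n)\quad(n\ge0), \tag{2}$$

where $A(u)$ approximates $F'(u)$. Argyros [2] analyzed (2) under Hölder and center-Hölder conditions, using majorizing sequences in the tradition of Kantorovich [11]; see [3] for later refinements in the Lipschitz case. If $F'$ and $A$ are Hölder continuous on a Banach space, then [2, Theorem 5] gives local convergence as soon as

$$\mu=\|A(u^*)^{-1}[F'(u^*)-A(u^*)]\|<1,$$

whatever the positive Hölder exponents are. The mesh independence principle [1] is named in [2, Remark 6] as an application.

A basic class of problems with Hölder continuous derivatives is that of quasilinear elliptic systems. Writing $Du=(u,\nabla u)$, we set

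$$\langle F(u),v\rangle=\int_\Omega a(x,Du)\cdot Dv,\qquad \langle A(u)w,v\rangle=\int_\Omega B(x,Du)Dw\cdot Dv. \tag{3}$$

Newton's method corresponds to $B=a_z$, the derivative of $a(x,z)$ in $z$. The damped Newton method with step size $t\in(0,1)$ corresponds to $B=a_z/t$. The Kačanov iteration is also of this form.

Let $B$ be $\lambda$-Hölder in $z$, with $\lambda<1$. If $Du_n\in C^\alpha$, Schauder theory only gives $Du_{n+1}\in C^{\lambda\alpha}$. Thus regularity may be lost at every step, while at exponent zero the linear estimates fail. Changing the norm does not help: Proposition 1 gives a standard equation for which the hypotheses of [2, Theorem 5] fail in every normed space between $C_c^\infty$ and $H_0^1$.

Earlier work treats other situations. The mesh independence theorems of [1], [20] assume uniform Lipschitz bounds for the derivative, and the adaptive theory of [6] assumes a locally Lipschitz derivative in the energy space. Karátson [12] showed, for a class of elliptic problems, that mesh independent quadratic estimates in the energy setting hold only for semilinear equations. Heid and Wihler [10] proved convergence of the Kačanov and damped Newton methods in the energy norm for strongly monotone potential problems, which gives no pointwise control of gradients. Nash–Moser schemes [17] overcome a loss of regularity by smoothing, and so change the method. As far as we know, the range of $\mu$ for which (2) itself converges in $C^1$ has not been determined.

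We show that it is governed by

$$\mu^*(\lambda)=\lambda^{(1-\lambda)/\lambda}\quad(0<\lambda\le1). \tag{4}$$

For example, $\mu^*(1)=1$, $\mu^*(1/2)=1/2$ and $\mu^*(1/3)=1/9$. Under the Hölder and coercivity conditions (15)–(17), where $\mu$ is measured in the energy norm, we prove the following.

(1) If $\mu<\mu^*(\lambda)$ and the initial error or first correction is small in $C^{1,\alpha}$, then (2) converges in $C^1$. Newton's method has R-order at least $1+\lambda$ (Theorems 3 and 4).

(2) In the same range, the mesh independence principle holds in $W^{1,\infty}$ for linear elements on quasi-uniform periodic meshes (Theorem 5).

(3) If $\mu^*(\lambda)<\mu<1$ and the dimension is at least two, the damped Newton method can break down from starting points arbitrarily $C^\infty$-close to the solution. On the torus, so can Newton's method if Hölder continuity is weakened to the modulus $\exp(-|\log s|^\nu)$, $0<\nu<1$ (Theorem 6).

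So damping can destroy local convergence. For $\lambda=1/2$ and a symmetric coercive linearization, every step size $t\in(1/2,1]$ is safe, and every $t<1/2$ fails for some equation. We do not decide the case $\mu=\mu^*(\lambda)$, and we do not compute the radii of convergence.

## 2. Semilocal Convergence Analysis of Newton-like Methods

We begin with a result on majorizing sequences. There will be one sequence for each length scale $2^{-k}$, and the sequences interact through their sum.

**Theorem 1.** *Let $\lambda\in(0,1]$, $\theta\in(0,1)$, $M>0$ and $0\le\nu<q<\mu^*(\lambda)$. Put $\varepsilon=q-\nu$ and $\delta=\varepsilon(1-\theta)/2$. If $\eta>0$ is sufficiently small, then the iteration*

$$t_{0,k}=\eta\theta^k,\qquad t_{n+1,k}=\nu t_{n,k}+(\delta\theta^k+Mt_{n,k}^\lambda)\,t_n,\qquad t_n=\sum_{k\ge0}t_{n,k}, \tag{5}$$

*satisfies, for all $n,k\ge0$,*

$$t_n\le q^nt_0,\qquad t_{n,k}\le\theta^{k\lambda^n},\qquad \Sigma_n:=\sum_{k\ge0}t_{n,k}^\lambda\le\frac{\varepsilon}{2M}. \tag{6}$$

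**Proof.** Since $q<\mu^*(\lambda)$, there is $p\ge1$ with

$$\gamma:=1-p(1-\lambda)>0,\qquad q^{p\lambda}\le\lambda.$$

Indeed, take $p=1$ if $\lambda=1$, and $p$ slightly below $1/(1-\lambda)$ otherwise. Applying $y\le1+y^p$ to $y=Mts^{\lambda-1}/\varepsilon$ gives

$$Mts^\lambda\le\varepsilon s+c\,t^ps^\gamma\quad(s,t\ge0),\qquad c=M^p\varepsilon^{1-p}. \tag{7}$$

For small $\eta$, (6) holds at $n=0$. Assume it at $n$. Summing (5) gives

$$t_{n+1}=(\nu+\varepsilon/2+M\Sigma_n)t_n\le qt_n.$$

If $t_0$ is small, we also have

$$t_{n+1,k}\le[\nu+(\delta+M)t_0]\,\theta^{k\lambda^{n+1}}\le\theta^{k\lambda^{n+1}}.$$

Finally, (7) gives

$$t_{n+1,k}\le qt_{n,k}+t_0\theta^k+c\,(q^nt_0)^p\,\theta^{k\gamma\lambda^n}.$$

Raise this to the power $\lambda$ and sum over $k$. Since $1-\theta^s\ge s(1-\theta)$ for $s\in[0,1]$, we obtain

$$\Sigma_{n+1}\le q^\lambda\Sigma_n+\frac{t_0^\lambda}{1-\theta^\lambda}+\frac{c^\lambda t_0^{p\lambda}}{\gamma\lambda(1-\theta)}\left(\frac{q^{p\lambda}}{\lambda}\right)^n.$$

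The last factor is at most one, and $q<1$. Hence $\Sigma_{n+1}\le\varepsilon/(2M)$ under a smallness condition on $\eta$ that does not depend on $n$. ∎

Let $X$ be a Banach space whose norm is a sum of seminorms,

$$\|v\|=\sum_{k\ge0}|v|_k,$$

and let $Y$ be a linear space. Open and closed balls are denoted by $U$ and $\overline U$. Fix a center $\bar u\in X$, and call $u$ *regular* if $|u-\bar u|_k$ decays geometrically in $k$. Let $F:\overline U(\bar u,1)\to Y$. Linear maps $A(u):X\to Y$ need only be given at the regular points of this ball.

**Theorem 2.** *Let $K,L>0$, $\sigma,\lambda\in(0,1]$, $\theta\in(0,1)$ and $0\le\mu<q<\mu^*(\lambda)$. Assume:*

(a) *$A_0=A(\bar u)$ is bijective, and for all $k$*

$$|A_0^{-1}F(\bar u)|_k\le\eta\theta^k,\qquad |u_0-\bar u|_k\le\eta\theta^k; \tag{8}$$

(b) *for all $k$, all $r\in(0,1]$, all $u,v\in\overline U(\bar u,r)$ with $u$ regular, and all $w\in X$,*

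$$|v-u-A_0^{-1}[F(v)-F(u)]|_k\le(\mu+Kr^\sigma)|v-u|_k+K\rho_k(u)^\sigma\|v-u\|, \tag{9}$$

$$|A_0^{-1}[A(u)-A_0]w|_k\le Lr^\lambda|w|_k+L\rho_k(u)^\lambda\|w\|, \tag{10}$$

*where $\rho_k(u)=|u-\bar u|_k+\min\{r,\theta^k\}$.*

*There are $\eta_0,r_0,C>0$ and $\vartheta\in[\theta,1)$, depending only on $K,L,\sigma,\lambda,\theta,\mu,q$, with the following property. If $\eta\le\eta_0$, then (2) is well defined and converges to the unique solution $u^*$ of (1) in $\overline U(\bar u,r_0)$. Moreover,*

$$\|u_n-u^*\|\le C\eta q^n,\qquad |u_n-u^*|_k\le\vartheta^{k\lambda^n},\qquad |u^*-\bar u|_k\le C\eta\vartheta^k. \tag{11}$$

**Proof.** Put $s=\min\{\sigma,\lambda\}/2$, $\theta_1=\theta^s$, $\vartheta=\theta_1^s$ and $c=2/(1-\mu)$. We first take $r=r_0$ small, and then $\eta_0$ small in terms of $r$.

Let $G(u)=u-A_0^{-1}F(u)$. The set

$$S=\{u:\ |u-\bar u|_k\le c\eta\theta_1^k\text{ for all }k\}$$

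is closed and lies in $\overline U(\bar u,r/2)$. For $v\in S$, (8) and (9) with $u=\bar u$ give

$$|G(v)-\bar u|_k\le\Big[1+c(\mu+Kr^\sigma)+\frac{cKr^s}{1-\theta_1}\Big]\eta\theta_1^k\le c\eta\theta_1^k.$$

Thus $G(S)\subseteq S$. For $u\in S$ we have $\rho_k(u)\le2\min\{r,\theta_1^k\}$, so

$$\max\{\rho_k(u)^\sigma,\rho_k(u)^\lambda\}\le2r^s\vartheta^k. \tag{12}$$

Summing (9), we find

$$\|G(v)-G(u)\|\le q\|v-u\|\quad(u\in S,\ v\in\overline U(\bar u,r)). \tag{13}$$

Hence $G$ has a fixed point $u^*\in S$, and no other one in $\overline U(\bar u,r)$.

Apply Theorem 1 with $\nu=(\mu+q)/2$, $M=8L$, and with $\vartheta$, $(c+1)\eta$ in place of $\theta$, $\eta$. Put $e_n=u_n-u^*$. It suffices to prove $|e_n|_k\le t_{n,k}$, which holds for $n=0$.

Assume it for $n$. Then $u_n$ is regular and lies in $\overline U(\bar u,r)$. By (12),

$$\rho_k(u_n)^\lambda\le t_{n,k}^\lambda+2r^s\vartheta^k.$$

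So (6) and (10) show that $E_n=A_0^{-1}[A(u_n)-A_0]$ has norm at most $1/2$. By the Banach lemma $A(u_n)$ is bijective, and

$$e_{n+1}=G(u_n)-G(u^*)-E_n(u_{n+1}-u_n). \tag{14}$$

From (13) and (14) we get $\|u_{n+1}-u_n\|\le4\|e_n\|$. Now use (9) with $u=u^*$, and (10), in (14):

$$|e_{n+1}|_k\le(\mu+Kr^\sigma)t_{n,k}+2Kr^s\vartheta^kt_n+Lr^\lambda(t_{n,k}+|e_{n+1}|_k)+4L(t_{n,k}^\lambda+2r^s\vartheta^k)t_n.$$

For small $r$ we have $Lr^\lambda\le1/2$, $(4K+16L)r^s\le\delta$ and $\mu+Kr^\sigma+Lr^\lambda\le\nu(1-Lr^\lambda)$. Therefore $|e_{n+1}|_k\le t_{n+1,k}$. ∎

**Remark 1.** With a single seminorm, (9) and (10) are center-Hölder conditions of the type used in [2]. With infinitely many, $\sum_k|u-\bar u|_k^\lambda$ is not controlled by $\|u-\bar u\|$ when $\lambda<1$. Thus $A_0^{-1}A(u)$ may be unbounded on every ball.

## 3. Semilocal Convergence Analysis for Elliptic Systems

Let $\Omega$ be either a bounded smooth domain in $\mathbf R^d$, with $H=H_0^1(\Omega;\mathbf R^N)$, or the torus $\mathbf R^d/\mathbf Z^d$, with $H=H^1(\Omega;\mathbf R^N)$.

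We treat the equation and its discretizations together. Put $V_0=H$. On the torus, for $0<h<1$, let $V_h$ consist of the continuous piecewise affine functions on a triangulation of mesh size $h$ from a shape-regular, quasi-uniform family. Nodal interpolation is denoted by $I_h$. Equation (1) and method (2) *on $V_h$* are obtained by restricting all functions in (3) to $V_h$. We write

$$\|g\|_{\alpha,h}=\|g\|_\infty+\operatorname*{ess\,sup}_{x\ne y}\frac{|g(x)-g(y)|}{(|x-y|+h)^\alpha}.$$

For $h=0$ this is the usual Hölder norm.

Fix $\alpha\in(0,1)$, $\sigma,\lambda\in(0,1]$ and $\Lambda\ge1$. We assume $a(\cdot,0)\in L^2$, $|a_z|\le\Lambda$, $|B|\le\Lambda$, and

$$\begin{aligned}|a_z(x,z)-a_z(y,z')|&\le\Lambda(|x-y|^\alpha+|z-z'|^\sigma),\\ |B(x,z)-B(y,z')|&\le\Lambda(|x-y|^\alpha+|z-z'|^\lambda).\end{aligned} \tag{15}$$

Bounds that are local in $z$ suffice, since $a$ and $B$ may be cut off for large $z$. At the center $\bar u\in V_h$ we assume, for all $v,w\in H$,

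$$\|D\bar u\|_{\alpha,h}\le\Lambda,\qquad\langle A(\bar u)v,v\rangle\ge\Lambda^{-1}\|Dv\|_2^2, \tag{16}$$

$$|\langle[F'(\bar u)-A(\bar u)]v,w\rangle|\le\mu\,\langle A(\bar u)v,v\rangle^{1/2}\langle A(\bar u)w,w\rangle^{1/2}. \tag{17}$$

Here $F'(u)$ is the operator with coefficients $a_z(x,Du)$.

**Theorem 3.** *Assume (15)–(17) and $\mu<q<\mu^*(\lambda)$. There are $\eta_0,\gamma,C>0$, depending only on $\Omega,N,\Lambda,\alpha,\sigma,\lambda,\mu,q$ and the mesh family, but not on $h$, with the following property. If $u_0\in V_h$ and*

$$\|DA(\bar u)^{-1}F(\bar u)\|_{\alpha,h}\le\eta,\qquad\|D(u_0-\bar u)\|_{\alpha,h}\le\eta,\qquad\eta\le\eta_0, \tag{18}$$

*then (2) is well defined on $V_h$. It converges to a solution $u^*\in V_h$ that does not depend on $u_0$, and*

$$\|D(u_n-u^*)\|_\infty\le C\eta q^n,\qquad\|D(u^*-\bar u)\|_{\gamma,h}\le C\eta. \tag{19}$$

*For each $n$, the norm $\|Du_n\|_{\gamma\lambda^n,h}$ has a bound independent of $h$.*

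The choice $u_0=\bar u$ gives a theorem of Kantorovich type. Note that the exponent $\sigma$ of the true derivative does not affect the threshold.

We first construct the seminorms. Let $\operatorname{rms}(g;x,r)$ be the root mean square of $|g|$ over $\Omega\cap U(x,r)$, and put

$$\operatorname{osc}(g;x,r)=\min_{c}\operatorname{rms}(g-c;x,r),\qquad\operatorname{osc}(g,r)=\sup_{x\in\Omega}\operatorname{osc}(g;x,r).$$

Let $\beta=\alpha\min\{\sigma,\lambda\}/4$ and $\theta=2^{-\beta}$. Define $N_k=0$ if $2^{-k}<h$, and otherwise

$$N_k(g)=\theta^k\Big(\|g\|_2+\sup_{2^{-k}\le r\le1}r^{-\beta}\operatorname{osc}(g,r)\Big). \tag{20}$$

The means of $g$ over concentric balls of radii $r$ and $r/2$ differ by at most $C\operatorname{osc}(g,r)$. Telescoping shows that the mean $\bar g$ over a ball of radius $r\ge2^{-k}\ge h$ satisfies $|\bar g|\le C\theta^{-k}N_k(g)$. On that ball, $\operatorname{osc}(fg)\le\|f\|_\infty\operatorname{osc}(g)+|\bar g|\operatorname{osc}(f)$. Therefore

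$$N_k(g)\le C\theta^k\|g\|_{\beta,h},\qquad N_k(fg)\le C\|f\|_{\beta,h}N_k(g). \tag{21}$$

The same telescoping gives, for $v\in V_h$ and $0<\gamma\le\beta$,

$$\|Dv\|_\infty\le C\sum_kN_k(Dv),\qquad\|Dv\|_{\gamma,h}\le C_\gamma\sup_k2^{\gamma k}N_k(Dv). \tag{22}$$

For $h=0$ one passes to Lebesgue points. For $h>0$ one stops at the dyadic radius in $[h,2h)$ and uses the equivalence of norms on affine functions over a simplex.

The next estimate is of Campanato's type [7]; discrete estimates of this type are due to Dolzmann [8]. We prove the form we need, using a compactness argument as in [4], superapproximation as in [18], and a decomposition as in [19].

**Lemma 1.** *Let $\mathcal B$ be a real or complex matrix field with $\|\mathcal B\|_{4\beta,h}\le\Lambda'$ and $\operatorname{Re}\int\mathcal BDv\cdot\overline{Dv}\ge\|Dv\|_2^2/\Lambda'$ on $H$, complexified if necessary. If $g\in L^2$ and $w\in V_h$ satisfies*

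$$\int\mathcal BDw\cdot\overline{Dv}=\int g\cdot\overline{Dv}\quad(v\in V_h),$$

*then $N_k(Dw)\le CN_k(g)$. The constant is independent of $k$ and $h$, and depends on $\mathcal B$ only through $\Lambda'$.*

**Proof.** Separating real and imaginary parts, we may assume that the system is real.

*Step 1.* Suppose that $g$ equals a constant $c$ on $\Omega\cap U(x,R)$. Put $m(r)=\operatorname{rms}(Dw;x,r)+|c|$. We claim that

$$\operatorname{osc}(Dw;x,r)\le C(r/R)^{2\beta}m(R)\quad(h\le r\le R\le1). \tag{23}$$

Coercivity implies the Legendre–Hadamard condition. For $h=0$, the interior and boundary Schauder estimates for such systems [9, Chapter 5], [16, Section 6.4] bound the $C^{4\beta}$ seminorm of $Dw$ on $\Omega\cap U(x,R/2)$ by $CR^{-4\beta}m(R)$. This gives (23).

For $h>0$ put $\phi(r)=\operatorname{osc}(\nabla w;x,r)$. We show that, for a small fixed $\tau$ and a large $\Gamma$,

$$\phi(\tau r)\le\tau^{1/2}\phi(r)+\Gamma r^{4\beta}m(r)\quad(\Gamma h\le r\le1/\Gamma). \tag{24}$$

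Otherwise there are counterexamples with $\Gamma=j\to\infty$, in which all data may depend on $j$. Since $\phi(\tau r)\le\tau^{-d/2}\phi(r)$, they satisfy

$$r\to0,\qquad h/r\to0,\qquad r^{4\beta}m(r)/\phi(r)\to0.$$

Let $\ell$ be the affine function with the same mean and mean gradient as $w$ on $U(x,r)$. The functions

$$w_j(y)=\frac{(w-\ell)(x+ry)}{r\phi(r)}$$

are bounded in $H^1(U(0,1))$. Along a subsequence they converge weakly to some $w_\infty$, and the rescaled principal coefficients converge uniformly to a constant matrix $\mathcal B_\infty$. Rescaling the coercivity inequality shows that $\mathcal B_\infty$ is coercive on $H_0^1(U(0,1))$. Freezing the coefficients and using Poincaré's inequality for the lower order terms, we get

$$\Big|\int\mathcal B_\infty\nabla w_j\cdot\nabla v\Big|\le o(1)\|\nabla v\|_2$$

for all rescaled finite element functions $v$ supported in $U(0,1)$. Thus $w_\infty$ solves a constant coefficient elliptic system. It is smooth, and $\operatorname{osc}(\nabla w_\infty;0,\tau)\le C\tau$.

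Let $f_j=w_j-w_\infty$, and let $\zeta\in C_c^\infty(U(0,1))$ equal one on $U(0,1/2)$. Because $w_j$ is affine on each simplex, $\zeta^2f_j$ differs from its nodal interpolant by $O(h/r)$ in $H^1$. Testing with this interpolant gives $\int\mathcal B_\infty\nabla f_j\cdot\nabla(\zeta^2f_j)\to0$. Since $f_j\to0$ in $L^2$, coercivity yields $\nabla(\zeta f_j)\to0$ in $L^2$. The failure of (24) now implies $\tau^{1/2}\le C\tau$, which is false for small $\tau$. This proves (24).

Put $\Phi_i=\operatorname{osc}(Dw;x,\tau^iR)$. By (24), Poincaré's inequality and telescoping,

$$\Phi_{i+1}\le\tau^{1/2}\Phi_i+C(\tau^iR)^{4\beta}\Big(m(R)+\sum_{l\le i}\Phi_l\Big)$$

as long as $R\le1/\Gamma$ and $\tau^iR\ge\Gamma h$. Since $2\beta<1/2$, induction gives $\Phi_i\le\tau^{2\beta i}m(R)$ when $R$ is below a fixed constant. The remaining values of $r$ and $R$ only change the constant in (23).

*Step 2.* Now let $g$ be arbitrary, normalized by $\theta^{-k}N_k(g)=1$. Fix $x$ and $r\in[2^{-k},1]$, and let $c$ be the mean of $g$ on $\Omega\cap U(x,r)$. Telescoping gives $|c|\le C$ and $\operatorname{rms}(g-c;x,s)\le Cs^\beta$ for $s\ge r$.

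Write $g=c+\sum_{j\ge0}g_j$, a finite sum. Here $g_0$ is the restriction of $g-c$ to $U(x,r)$, and $g_j$ is its restriction to $U(x,2^jr)\setminus U(x,2^{j-1}r)$. The solution $w_j$ with datum $g_j$ satisfies $\|Dw_j\|_2\le C(2^jr)^{\beta+d/2}$. Using (23) for $j\ge1$, we obtain

$$\operatorname{osc}(Dw_j;x,r)\le C2^{-2\beta j}(2^jr)^\beta\quad(j\ge0).$$

By (23) again, the solution with datum $c$ contributes at most $Cr^{2\beta}$. Summation gives $\operatorname{osc}(Dw;x,r)\le Cr^\beta$. Together with $\|Dw\|_2\le C$, this proves the lemma. ∎

**Proof of Theorem 3.** Let $X$ be the Banach space of $v\in V_h$ with $\sum_kN_k(Dv)<\infty$. Let $Y$ consist of the functionals $v\mapsto\int g\cdot Dv$ on $V_h$ with $\sum_kN_k(g)<\infty$. The fields

$$B_0=B(x,D\bar u),\qquad a_0=a_z(x,D\bar u)$$

are bounded in $\|\cdot\|_{4\beta,h}$. By (21) and Lemma 1, $A_0=A(\bar u)$ is a bijection from $X$ onto $Y$.

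Put $T=I-A_0^{-1}F'(\bar u)$ and fix $\mu'\in(\mu,q)$. For complex $\zeta$ with $|\zeta|\le1/\mu'$, the equation $(I-\zeta T)w=v$ is the system of Lemma 1 with

$$\mathcal B=B_0-\zeta(B_0-a_0),\qquad g=B_0Dv.$$

By (16) and (17), it is coercive with constant $(1-\mu/\mu')/\Lambda$. Hence $N_k(Dw)\le CN_k(Dv)$. Cauchy's formula

$$T^n=\frac1{2\pi i}\oint_{|\zeta|=1/\mu'}\zeta^{-n-1}(I-\zeta T)^{-1}\,d\zeta$$

then shows that the seminorms

$$|v|_k=\sup_{n\ge0}(\mu')^{-n}N_k(DT^nv)$$

satisfy $N_k(Dv)\le|v|_k\le CN_k(Dv)$. By construction, $|Tv|_k\le\mu'|v|_k$.

We verify (9) with $\mu'$ in place of $\mu$. Let $u,v\in\overline U(\bar u,r)$, and put $\xi=D(u-\bar u)$ and $e=D(v-u)$. Both are bounded by $Cr$, by (22). The functional $F(v)-F(u)-F'(\bar u)(v-u)$ is represented by

$$g=\int_0^1[a_z(x,D\bar u+\xi+te)-a_0]\,dt\;e.$$

The derivative of this expression with respect to $e$ is $a_z(x,D\bar u+\xi+e)-a_0=O(r^\sigma)$. Thus $|g|\le Cr^\sigma|e|$. Varying $e$, $\xi$ and $x$ in turn, we get

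$$\begin{aligned}|g(x)-g(y)|\le{}&Cr^\sigma|e(x)-e(y)|\\&+C\|e\|_\infty\big(|\xi(x)-\xi(y)|^\sigma+\min\{r^\sigma,(|x-y|+h)^\beta\}\big).\end{aligned} \tag{25}$$

Take the root mean square over $x,y$ in a ball of radius $s\in[2^{-k},1]$, where $2^{-k}\ge h$. Jensen's inequality gives

$$\operatorname{osc}(g,s)\le Cr^\sigma\operatorname{osc}(e,s)+C\|e\|_\infty\big(\operatorname{osc}(\xi,s)^\sigma+\min\{r^\sigma,s^\beta\}\big).$$

The weight $(2^{-k}/s)^\beta$ is at most one, so it does not exceed its $\sigma$-th power. Consequently

$$N_k(g)\le Cr^\sigma N_k(e)+C\|e\|_\infty\big(N_k(\xi)+\min\{r,\theta^k\}\big)^\sigma.$$

Now (9) follows from Lemma 1, (22) and the bound on $T$.

For (10), take $e=Dw$ and $g=[B(x,D\bar u+\xi)-B_0]e$. Then $|g|\le Cr^\lambda|e|$, and (25) holds with $\lambda$ in place of $\sigma$, so the same argument applies. These estimates also show that $F$, and $A(u)$ for regular $u$, take values in $Y$.

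Finally, (18) and (21) give (8) with $C\eta$ in place of $\eta$. Theorem 2 and (22) yield all the assertions, with $2^{-\gamma}=\vartheta$. Since $Du_n$ stays uniformly close to $D\bar u$, each $A(u_n)$ is coercive on $H$. The iterates are therefore the usual weak solutions of the linear problems. ∎

## 4. Local Analysis of Newton-like Methods

**Theorem 4.** *Let $u^*$ solve (1) on $V_h$. Assume (15)–(17) with $\bar u=u^*$, and $\mu<q<\mu^*(\lambda)$. If $u_0\in V_h$ and $\eta=\|D(u_0-u^*)\|_{\alpha,h}$ is sufficiently small, then (2) is well defined and*

$$\|D(u_n-u^*)\|_\infty\le C\eta q^n.$$

*For Newton's method, where $B=a_z$, $\sigma=\lambda$ and $\mu=0$,*

$$\|D(u_n-u^*)\|_\infty\le C\,(C\eta)^{(1+\lambda)^n/2}. \tag{26}$$

*The constants and the admissible range of $\eta$ do not depend on $h$.*

**Proof.** The first assertion is contained in Theorem 3. For Newton's method $T=0$, so (9) holds with $\mu=0$. We may assume $e_n\ne0$ and use (9), (10) with $r=\|e_n\|$. By (11),

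$$\sum_k\rho_k(u_n)^\lambda\le2\sum_k\min\{r,\vartheta^{k\lambda^n}\}^\lambda\le C\lambda^{-n}r^\lambda\log(1/r).$$

Hence (14) gives $\|e_{n+1}\|\le C\lambda^{-n}r^{1+\lambda}\log(1/r)$. For $\ell_n=\log(1/\|e_n\|)$ this implies

$$\ell_{n+1}\ge(1+\lambda)\ell_n-\log\ell_n-C(n+1).$$

The right side increases with $\ell_n\ge1$. For large $\ell_0$, induction therefore gives

$$(1+\lambda)^{-n}\ell_n\ge\ell_0-\sum_{j<n}\frac{\log\ell_0+C'(j+1)}{(1+\lambda)^{j+1}}\ge\frac{\ell_0}2.$$

This proves (26). ∎

We next obtain the mesh independence principle.

**Theorem 5.** *Let $\Omega$ be the torus, and assume the hypotheses of Theorem 4 for $h=0$. There are $\eta_1,h_1,C>0$ such that the following holds whenever $\|D(u_0-u^*)\|_{\alpha,0}\le\eta_1$ and $0<h\le h_1$. The iterates $u_n^h\in V_h$ starting at $I_hu_0$ converge to a discrete solution $u_h^*$, and*

$$\|D(u_n^h-u_h^*)\|_\infty\le Cq^n,\qquad\lim_{h\to0}\,\sup_n\|D(u_n^h-u_n)\|_\infty=0. \tag{27}$$

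*For Newton's method, $q^n$ can be replaced by $2^{-(1+\lambda)^n}$.*

**Proof.** Interpolation satisfies

$$\|D(f-I_hf)\|_\infty\le Ch^\alpha\|Df\|_{\alpha,0},\qquad\|DI_hf\|_{\alpha,h}\le C\|Df\|_{\alpha,0}.$$

So (16) and (17) hold at $\bar u=I_hu^*$, with a larger $\Lambda$ and with $\mu+o(1)$. The functional $F(\bar u)=F(\bar u)-F(u^*)$ is represented by a field $g$ with $\|g\|_\infty\le Ch^\alpha$, hence $\|g\|_{\beta,h}\le Ch^{\alpha-\beta}$. By (21), (22) and Lemma 1,

$$\|DA(\bar u)^{-1}F(\bar u)\|_{\beta,h}\le Ch^{\alpha-\beta}.$$

Theorem 3, with $\beta$ in place of $\alpha$, gives the first bound in (27). Applied with starting point $\bar u$, it also gives $\|D(u_h^*-I_hu^*)\|_{\gamma,h}\to0$. For Newton's method we may then apply Theorem 4 at $u_h^*$, with $\gamma$ in place of $\alpha$.

Suppose that $Du_n^h\to Du_n$ uniformly, as is the case for $n=0$. The coefficients and data of the next linear problem then converge uniformly. By coercivity and Céa's lemma, $u_{n+1}^h\to u_{n+1}$ in $H$. The last assertion of Theorem 3 upgrades this to uniform convergence of $Du_{n+1}^h$. Convergence for each $n$, together with the uniform geometric error bounds, proves the limit in (27). ∎

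**Remark 2.** It follows that the discrete and continuous iterations need the same number of steps to reach an error $\varepsilon>0$, for all small $h$, unless $\varepsilon$ is one of the numbers $\|D(u_n-u^*)\|_\infty$.

We now show that the constant $\mu^*(\lambda)$ cannot be increased.

**Theorem 6.** *Let $d\ge2$, $N=1$ and $A=F'/t$. Consider either of the following cases:*

(a) *$\omega(s)=s^\lambda$ with $0<\lambda<1$, and $t=1-\mu$ with $\mu^*(\lambda)<\mu<1$;*

(b) *$\omega(s)=\exp(-|\log s|^\nu)$ with $0<\nu<1$, $t=1$, and $\Omega$ is the torus.*

*There is a field $a(x,z)$ with $a(x,0)=0$, $a_z(x,0)=I$ and $|a_z-I|\le1/2$, such that $a_z$ is Lipschitz in $x$ and has modulus of continuity $O(\omega(s))$ in $z$ as $s\to0$, for which the following holds. There are starting points $u_0^{(i)}\in H$ tending to the solution $u^*=0$ in $C^\infty$ whose iterates satisfy*

$$\sup_n\|\nabla u_n^{(i)}\|_\infty\to\infty\quad(i\to\infty). \tag{28}$$

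*After $a$ is multiplied by a smooth cutoff equal to one for $|z|\le1$, method (2) becomes undefined after finitely many steps for all large $i$.*

In case (a), conditions (15)–(17) hold at $\bar u=0$ with the given $\mu$ and $\sigma=\lambda$, both before and after the cutoff.

**Proof.** We make the iteration amplify a very small cone-shaped perturbation. In a last step, the cone produces an anisotropic coefficient like that in Meyers' example [15], over so many scales that the gradient becomes large. Write $z=(u,p)$. Fix a smooth $\varphi:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and zero on $[2,\infty)$.

*Step 1. Parameters.* In case (a), let $\tau_j=\mu^j$ and $f(u)=u$. In case (b), take $\tau_0$ small and let

$$\tau_{j+1}=\tau_j\omega(\tau_j),\qquad f(u)=u-\sum_j\tau_{j+1}\varphi(8|u/\tau_j-1|).$$

In both cases $f(\tau_j)=(\tau_j-\tau_{j+1})/t$, and $f'(u)=1$ for $|u-\tau_j|\le\tau_j/8$.

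Given a large integer $m$, we choose $n>m$ and positive numbers $s_m,\dots,s_n$ such that

$$2s_j\le s_{j+1}\le\tau_j\omega(s_j)\quad(m\le j<n),\qquad s_n\le\tau_n/m,\qquad s_m\le\rho^m. \tag{29}$$

Here $\kappa$ and $\rho<\kappa$ are defined by

$$\kappa=\omega(s_n),\qquad\kappa^2s_n(\kappa/\rho)^{\kappa/2}=m. \tag{30}$$

For fixed $m$ and $s_n\to0$, (30) gives $\log(1/\rho)=O(\kappa^{-1}\log(1/s_n))$.

In case (a), take

$$s_j=\big(\tau_n\exp(-\lambda^{j-n})\big)^{1/(1-\lambda)}.$$

Then $s_{j+1}=\tau_ns_j^\lambda$ and $s_{j+1}/s_j=\exp(\lambda^{j-n})\ge2$. Moreover,

$$\log(1/s_m)\ge\lambda^{m-n},\qquad\log(1/\rho)=O\big(n\mu^{-n\lambda/(1-\lambda)}\big).$$

The hypothesis $\mu>\mu^*(\lambda)$ says that $\mu^{\lambda/(1-\lambda)}>\lambda$. So (29) holds for large $n$.

In case (b), take $s_n=\tau_n^2$, and define the earlier terms by $\omega(s_j)=s_{j+1}^{1/2}$. The numbers $Q_j=\log(1/s_j)$ satisfy $Q_j=(Q_{j+1}/2)^{1/\nu}$, so $\log Q_m$ grows exponentially in $n$. The numbers $\ell_j=\log(1/\tau_j)$ satisfy $\ell_{j+1}=\ell_j+\ell_j^\nu$. Hence $\log\log(1/\rho)=O(\ell_n)=O(n^{1/(1-\nu)})$. Again (29) holds for large $n$.

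Choose infinitely many disjoint index blocks $[m,n]$ of this kind, all with $m$ large. For each block define the radial function

$$W(x)=\int_{|x|}^\infty\varphi(s/\kappa)\,[1-\varphi(2s/\rho)]\,ds.$$

It is smooth, constant near $0$, and vanishes for $|x|\ge2\kappa$. We have $|\nabla W|\le1$, with equality for $\rho\le|x|\le\kappa$. Also $|DW|<2$ and $\|W\|_{C^l}\le C_l\rho^{-l}$.

*Step 2. The equation.* We may assume $U(0,4b)\subseteq\Omega$, with $b<1/8$. On the torus put $V=\chi=1$. In a domain, take $V,\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $U(0,3b)$ and $V=1$ near the support of $\chi$. Fix $\Psi\in C_c^\infty(U(0,3b))$ equal to $\sinh x_1$ on $U(0,2b)$.

For $j$ in a block, use the variable $Z=(Z_0,Z')=(u-\tau_j,p)/s_j$. For $m\le j<n$ put

$$\epsilon_j=\frac{s_{j+1}-s_j}{\tau_j-\tau_{j+1}},\qquad\gamma_j=\frac{ts_j}{s_{j+1}-s_j},\qquad\Theta_j(u)=f(\tau_j)(1-\epsilon_jZ_0)^{-\gamma_j}.$$

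By (29), $\epsilon_j\le C\omega(s_j)$ and $0<\gamma_j\le1$. Direct calculation gives

$$\Theta_j'(u)=(1-\epsilon_jZ_0)^{-\gamma_j-1},\qquad u-t\,\frac{\Theta_j(u)}{\Theta_j'(u)}=\tau_{j+1}+s_{j+1}Z_0. \tag{31}$$

Define

$$\begin{aligned}g_j&=\varphi(|Z|/2)\,\big(\Theta_j(u)-f(u),\ (\Theta_j'(u)-1)p\big)\quad(m\le j<n),\\ g_n&=\kappa s_n\,\varphi(|Z|/2)\,\big[(0,|Z'|^2Z')+D\Psi(x)\big].\end{aligned}$$

Summing over all blocks, set

$$a(x,z)=(f(u),p)+\chi(x)\sum_jg_j(x,z).$$

The supports of the $g_j$ are disjoint in $u$, since $s_j\le\tau_j/m$. Each $g_j$ is $s_j\omega(s_j)$ times a function of $(x,Z)$ with uniformly bounded $C^2$ norm. Therefore

$$|\partial_zg_j(x,z)-\partial_zg_j(x,z')|\le C\omega(s_j)\min\{1,|z-z'|/s_j\}.$$

For small $|z-z'|$ this is at most $C\omega(|z-z'|)$, because $\omega(s)$ increases and $\omega(s)/s$ decreases near zero. The same argument applies to the terms of $f$, with $\tau_j$ in place of $s_j$. Since the supports are disjoint, $a$ has the stated properties.

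*Step 3. Amplification.* Fix a block, and put $v_j=\tau_jV+s_jW$ for $m\le j\le n$. Let $j<n$. Where $\chi=1$ we have

$$a(x,Dv_j)=D[\Theta_j(v_j)],\qquad a_z(x,Dv_j)Dw=D[\Theta_j'(v_j)w].$$

So (31) gives

$$a_z(x,Dv_j)D(v_{j+1}-v_j)=-t\,a(x,Dv_j). \tag{32}$$

Where $\chi\ne1$, we have $W=0$, $a(x,Dv_j)=Dv_j$ and $a_z(x,Dv_j)=I$, so (32) holds there too. The linear problems are coercive, hence uniquely solvable. Thus $v_m,\dots,v_n$ are consecutive iterates of (2). By (29), $v_m\to0$ in $C^\infty$ as $m\to\infty$ through the blocks. These are our starting points.

*Step 4. The last step.* Substituting $g_n$ shows that the iterate following $v_n$ is

$$v_{n+1}=\tau_{n+1}V+(1-t)s_nW-t\kappa s_nw,$$

where $w\in H$ is the smooth solution of

$$\int k\nabla w\cdot\nabla v+wv=\int D\Psi\cdot Dv-2|\nabla W|^2\nabla W\cdot\nabla v\quad(v\in H), \tag{33}$$

with $k=I+\kappa(|\nabla W|^2I+2\nabla W\otimes\nabla W)$. The radial and tangential eigenvalues of $k$ are

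$$k_1=1+3\kappa|\nabla W|^2,\qquad k_2=1+\kappa|\nabla W|^2.$$

The energy estimate gives $\|w-\Psi\|_{H^1}\le C\kappa^{d/2}$. Put

$$y(r)=\int_{|\xi|=1}w(r\xi)\,\xi_1\,d\xi.$$

By the trace theorem $y(b)\ge c>0$, with $c$ independent of the block.

Test (33) with $\psi(|x|)x_1/|x|$, where $\psi\in C_c^\infty(0,b)$. The right side vanishes, because $\Delta\Psi=\Psi$ there and $W$ is radial. We obtain

$$r^{1-d}(r^{d-1}k_1y')'=\big((d-1)k_2r^{-2}+1\big)y\quad(0<r<b).$$

Near zero $k_1=k_2=1$, so the bounded solution $y$ is a nonzero multiple of a power series $r+O(r^3)$. The equation shows that $y$ and $y'$ keep their common initial sign. Both are therefore positive. The function $P=rk_1y'/y$ satisfies $P(0+)=1$ and

$$rP'=(d-1)k_2+r^2-(d-2)P-P^2/k_1.$$

The right side increases with $k_1$ and $k_2$. For small $\kappa$ it is negative at $P=2$. At $P=(1+3\kappa)(1-\kappa/2)$ and $r\le\kappa$, it is at most

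$$-\tfrac32(d-1)\kappa+\tfrac12\kappa+O(\kappa^2)<0.$$

Hence $P$ cannot cross these levels. This gives $ry'/y\le2$ on $(0,b)$, and $ry'/y\le1-\kappa/2$ on $[\rho,\kappa]$. It follows that

$$y(\kappa)\ge c\kappa^2,\qquad y(\rho)/\rho\ge c\kappa(\kappa/\rho)^{\kappa/2}.$$

The first two terms of $v_{n+1}$ are constant on the sphere $|x|=\rho$. By (30),

$$\|\nabla v_{n+1}\|_\infty\ge c\kappa s_n\,y(\rho)/\rho\ge c'm.$$

This proves (28).

Finally, multiply $a$ by $\varphi(|z|)$. For large $m$ the iterates up to $v_{n+1}$ are unchanged. But $A(v_{n+1})$ now annihilates every function supported in the nonempty open set $\{|Dv_{n+1}|>2\}$, so it has no inverse. ∎

**Remark 3.** In a Banach space, continuity of $F'$ suffices for local convergence of Newton's method at a simple solution [5]. Case (b) shows that continuity of $a_z$ does not suffice for (3). The growth in (28) is produced on extremely small scales, and it is compatible with convergence in the energy norm before the cutoff is made.

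We close with a standard equation.

**Example 1.** For $0<\lambda<1$ and $f\in L^2$, consider

$$-\operatorname{div}\big((1+|\nabla u|^\lambda)\nabla u\big)=f,\qquad u|_{\partial\Omega}=0. \tag{34}$$

By Theorem 4, Newton's method converges in $C^1$, with R-order at least $1+\lambda$, from a $C^{1,\alpha}$ neighborhood of every $C^{1,\alpha}$ solution.

The Kačanov method uses the principal coefficient $(1+|\nabla u|^\lambda)I$. It satisfies (17) with $\mu=\lambda G/(1+G)<\lambda$, where $G=\|\nabla u^*\|_\infty^\lambda$. Since $\lambda\le\mu^*(\lambda)$ for $\lambda\ge1/2$, this method also converges locally in that range, however large the solution is.

These conclusions cannot be obtained from the Banach space theory, even for $f=0$. The proof below uses the Krein–Lax argument for symmetrizable operators [14], and an iteration of roots in the spirit of Katznelson [13].

**Proposition 1.** *Let $d=2$ and $f=0$ in (34), and put $S_u=F'(0)^{-1}[F'(u)-F'(0)]$. Let $X$ be a normed space that contains $C_c^\infty(\Omega)$ and embeds continuously in $H_0^1(\Omega)$. Then the operators $S_u$, $u\in X\cap C^1(\overline\Omega)$, are not uniformly bounded on $X$ for $u$ in any neighborhood of zero.*

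**Proof.** Otherwise homogeneity gives $\|S_u\|_{L(X)}\le C\|u\|_X^\lambda$. Equip $H$ with the norm $\|\nabla v\|_2$, for which $S_u$ is self-adjoint. For $v\in X$ with $\|v\|_H=1$,

$$\|S_uv\|_H^{2^n}\le\|S_u^{2^n}v\|_H\le C\|S_u\|_{L(X)}^{2^n}\|v\|_X.$$

By density, $\|S_u\|_{L(H)}\le\|S_u\|_{L(X)}$. Test functions with small support give $\|S_u\|_{L(H)}\ge\|\nabla u\|_\infty^\lambda$. Hence

$$\|\nabla u\|_\infty\le C\|u\|_X\quad(u\in X\cap C^1(\overline\Omega)). \tag{35}$$

For a small $b$, let $\psi(r)=\exp(-1/[(r-b)(2b-r)])$ on $(b,2b)$, and $\psi=0$ elsewhere. About an interior point of $\Omega$, take radial functions $u_n,v\in C_c^\infty(\Omega)$ with radial derivatives $u_n'=\psi^{\lambda^n}$, and $v'=1$ on $[b,2b]$. Then $S_{u_n}v=(1+\lambda)u_{n+1}$. So $\|u_{n+1}\|_X\le C\|u_n\|_X^\lambda$, and $(u_n)$ is bounded in $X$.

Construct $\tilde u_n$ in the same way about a second center, chosen so that the two outer circles meet at right angles. By (35), the smooth functions $S_{u_n}\tilde u_n$ are uniformly Lipschitz. A subsequence converges to a Lipschitz function $w$ with

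$$\Delta w=\operatorname{div}\big[\mathbf 1_E\,(\tilde e+\lambda(e\cdot\tilde e)e)\big].$$

Here $E$ is the intersection of the two annuli, and $e,\tilde e$ are the radial unit vectors.

Let $x_0$ be a crossing point of the outer circles, and take $e(x_0),\tilde e(x_0)$ as coordinate axes. As $\epsilon\to0$, a subsequence of $[w(x_0+\epsilon x)-w(x_0)]/\epsilon$ converges to a Lipschitz solution of

$$\Delta w_\infty=\partial_2\mathbf 1_{\{x_1<0,\ x_2<0\}}.$$

Then $\Delta\partial_1w_\infty$ is the Dirac mass at zero. So $\partial_1w_\infty$ has a logarithmic singularity, a contradiction. ∎
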